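\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rare}{\textsc{rare}}
\newcommand{\saer}{\textsc{saer}}
\newcommand{\raes}{\textsc{raes}}
\DeclareMathOperator*{\avg}{avg}

\title{\textbf{Dynamic Parallel Load Balancing up to Capacity\\ on Sparse Regular Client-Server Topologies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a parallel threshold protocol in a client-server system that runs forever. In each round, every client gets a new request with probability $\lambda$ and every non-empty server completes one with probability $\mu$, all independently. Each pending request is sent to a random neighbor in a bipartite graph, which an oblivious adversary may replace at every round. A server accepts a request if its load is below a threshold $c$.

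Clementi, Natale and Ziccardi (SPAA 2020) analyzed a one-shot protocol of this kind on almost-regular graphs of degree $\Omega(\log^2 n)$, and conjectured metastable behavior in dynamic settings. We prove stability at every utilization below one. Fix $\rho<\sigma<1$, let $\lambda=\rho\mu$ with $\mu$ below a suitable constant, and let the graphs be regular of degree at least $C\ln(1/\lambda)$. Then, for every $c\ge1$, every system size and every time, the number of full servers in any set obeys the Chernoff bound of a Poisson variable of density $\sigma$. Moreover, a request needs at most $1/(1-\sigma)$ rounds on average to be accepted. No expansion is assumed, and for fixed $c$ the order of the degree bound is optimal.

The proof is a maximum principle for the generating function of the whole system. It also gives an exact exponent for join-the-shortest-queue and join-the-idle-queue with Poisson arrivals and exponential service. At load $\rho$, the largest waiting probability of any client in any $\Delta$-regular graph is $e^{-(\rho-1-\ln\rho+o(1))\Delta}$, as in Erlang's formula for $\Delta$ pooled servers.
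\end{abstract}

\section{Introduction}

\subsection{The Framework and the Question}

In a client-server system with proximity or trust constraints, a bipartite graph specifies which servers each client may use. A very simple way to balance the load is the threshold rule. Clients send their requests to random neighbors, servers accept up to a fixed load, and rejected requests try again. The nodes are anonymous and every answer is one bit.

Clementi, Natale and Ziccardi \cite{CNZ} studied this rule as a one-shot process with $n$ clients and $n$ servers. On every almost-regular graph of degree $\Omega(\log^2 n)$, and for a large constant threshold, their protocol \saer\ places $O(1)$ requests per client in $O(\log n)$ rounds with $O(n)$ messages, with high probability. They asked what happens at smaller degrees, and when requests arrive online while the topology changes. For the dynamic setting they conjectured that the protocol, or a simple variant of it, reaches a metastable regime with good performance.

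Two difficulties separate this question from the one-shot problem. The first is that bad events can no longer be excluded by a union bound. Over an unbounded time, entire neighborhoods become full. If the degree does not grow with $n$, this may be happening somewhere at all times. The affected clients accumulate requests, which then press on other servers, and one has to show that the congestion does not spread. The second is that service capacity is now a scarce resource, so an analysis that loses a constant factor leaves most of it unused.

\subsection{Our Contribution}

We consider the variant in which a server accepts as many requests as fit and reuses its space when a request is completed. We call it \rare\ (\emph{Retry, Accept if Room Exists}). Requests arrive independently, with probability at most $\lambda$ per client and round. Service times are geometric with mean $1/\mu$. The graphs form an arbitrary sequence fixed in advance.

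Suppose that the graphs are $\Delta$-regular, that $\lambda=\rho\mu$, and that $\rho<\sigma<1$ are constants. Assume that $\mu$ is below a constant and that $\Delta\ge C\ln(1/\lambda)$. Theorem~\ref{thm:main} shows that the following hold at all times from the empty state, for every threshold $c\ge1$ and every $n$.
\begin{itemize}
\item The set of full servers is sub-Poissonian with density $\sigma$.
\item Every client sends at most $\lambda/(1-\sigma)$ requests per round in expectation, retries included.
\item Every request is rejected $k$ or more times with probability at most $\sigma^k+e^{-\Omega(\Delta)}$.
\end{itemize}
The first property is also recovered, up to a factor two, from any initial state. Regularity can be replaced by a local load condition that covers almost-regular graphs.

Thus the good regime lasts forever, it extends to every utilization below one, and the degree it needs does not depend on $n$. For $c=1$, a request that takes $1/\mu$ rounds to serve waits only a constant number of rounds on average before its service starts. For fixed $c$, degree $\Omega(\log(1/\lambda))$ is necessary for such a bound to hold on all regular graphs (Proposition~\ref{prop:lower}).

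The same method applies to the classical continuous-time model in which a request joins an idle neighbor whenever there is one. Theorem~\ref{thm:erlang} shows that, on the exponential scale, no client of any $\Delta$-regular graph is more likely to wait than a client of an isolated pool of $\Delta$ servers. In this sense disjoint complete bipartite graphs are a worst regular topology.

\medskip
\noindent\textbf{The Analysis: An Overview.}
Let $Z_i$ range over the indicators of full servers and the counts of pending requests. We show that $\ln\E\prod_i z_i^{Z_i}$ stays below an explicit function, for all $\bz$ in a box. To do so, we take the point $\bz$ where the difference is largest and reweight the probability space by $\prod_i z_i^{Z_i}$.

Maximality alone says a great deal about the reweighted measure. Moving one coordinate of $\bz$ controls the mean of $Z_i$. Moving the coordinates of a neighborhood gives a Gaussian tail for averages over that neighborhood. Hence a mean-field calculation is almost exact at this one point, whatever the graph, and it shows that the largest difference cannot grow. No union bound over all nodes or rounds is needed.

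Parallel retries cause a further problem. The number of pending requests of a client is not concentrated, and it is correlated with the state of its servers. We sort the requests by age and use the fact that a request which has always been rejected has had no effect on the rest of the system.

\subsection{Previous Work}

\noindent\textbf{One-Shot Parallel Protocols.}
The parallel balls-into-bins model and threshold protocols go back to Adler et al.\ \cite{ACMR}. On the complete graph, Lenzen and Wattenhofer \cite{LW} obtained constant load with $O(n)$ messages in $\log^*n+O(1)$ rounds. Becchetti et al.\ \cite{BCNPT} analyzed the threshold protocol \raes\ on dense regular graphs, and \cite{CNZ} reached degree $\Omega(\log^2n)$.

\smallskip
\noindent\textbf{Infinite Parallel Processes on the Complete Graph.}
Batched arrivals with deletions were studied in \cite{ABS,Leaky}. The process closest to \rare\ is that of Berenbrink et al.\ \cite{Capped}, where bins have bounded buffers and rejected balls are thrown again. In these works every ball may use every bin and service takes one round. We claim no novelty for the acceptance rule itself.

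\smallskip
\noindent\textbf{Queueing on Restricted Graphs.}
In continuous time and on a fixed graph, shortest-queue and related policies are asymptotically as good as on the complete graph under expansion-type conditions \cite{MBL,WZS,RM1}. Rutten and Mukherjee \cite{RM2} removed expansion for the power-of-$d$ policy. They showed that, on any regular graphs of diverging degree, the stationary fraction of servers with a given queue length converges to its mean-field value. Their bound concerns averages over all servers, and its error is an inverse power of $\log\Delta$. Our load condition \eqref{eq:load} is the one they use. Goldsztajn and Ferragut \cite{GF} proved that bounded degrees force at least geometric queue-length tails. Alanyali and Hajek \cite{AH} studied overflow exponents in a different regime, that of a fixed network with growing capacities. We know of no earlier work that gives the exponent of Theorem~\ref{thm:erlang}, or constant acceptance delay for parallel retries on arbitrary sparse regular graphs.

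\smallskip
\noindent\textbf{Techniques.}
Exponential tilting and comparison arguments for Hamilton--Jacobi equations are standard in large deviation theory \cite{FK}. Extracting concentration from the optimality conditions at a contact point is an idea that appears in Mourrat's work on spin glasses \cite{Mou}. The deletion argument in Lemma~\ref{lem:ghost} is a Bernoulli analogue of the Mecke formula for Poisson processes.

\section{The \rare\ Protocol and the Main Theorems}

\subsection{Preliminaries}

Let $\sC$ and $\sS$ be finite sets of clients and servers. Let $G_1,G_2,\dots$ be bipartite graphs on $(\sC,\sS)$, fixed in advance. We write $N_t(\cdot)$ for neighborhoods in $G_t$.

In round $t$, client $v$ gets a new request with probability $\lambda_{v,t}\le\lambda$. These numbers are also fixed in advance, and all arrivals are independent. A request is \emph{pending} until some server accepts it. It then stays at that server until it is completed, even if the edge disappears. The \emph{load} of a server is the number of requests it holds. It never exceeds the threshold $c$, and the server is \emph{full} if its load equals $c$.

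We say that the system has \emph{utilization at most $\rho$} if
\begin{equation}\label{eq:load}
\lambda\sum_{v\in N_t(u)}\frac1{|N_t(v)|}\le\rho\mu\qquad\text{for all }u\in\sS\text{ and }t\ge1 .
\end{equation}
For regular graphs this reads $\lambda\le\rho\mu$. For the almost-regular graphs of \cite{CNZ}, it suffices that $\lambda$ times the ratio of the maximum server degree to the minimum client degree be at most $\rho\mu$.

\subsection{A Threshold Protocol with Retries}

\begin{algorithm}[H]
\caption{Round $t$ of \rare$(c)$}
\begin{algorithmic}[1]
\State \textsc{Phase 1:} New requests arrive. Each client $v$ sends each of its pending requests to an independent uniformly random server of $N_t(v)$.
\State \textsc{Phase 2:} Each server examines the requests it received in uniformly random order. It accepts a request if its current load is less than $c$, and rejects it otherwise.
\State \textsc{Phase 3:} Each server tosses an independent coin with success probability $\mu$. On success it completes one request, if it holds any.
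\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remarks.}
(i) No node needs to know the size of the system, the rates, or the degrees of other nodes.
(ii) In \saer\ and \raes, a server rejects a whole batch when the batch does not fit. That rule cannot be kept when backlogs are unbounded. A client with a large enough backlog overloads all its neighbors in each round with overwhelming probability, so its backlog keeps growing.

\subsection{Performance Analysis}

Let $X_u(t)$ indicate that $u$ is full at the end of Phase 2 of round $t$. Let $Q_v(t)$ be the number of requests that $v$ sends in round $t$.

\begin{theorem}\label{thm:main}
For all $0<\rho<\sigma<1$ there are $\mu_0,C,\gamma>0$, depending only on $\rho$ and $\sigma$, with the following property. Suppose that $0<\lambda\le\mu\le\mu_0$, that \eqref{eq:load} holds, and that every client has degree at least $\Delta\ge C\ln(1/\lambda)$ in every $G_t$. Run \rare$(c)$ from the empty state, with any $c\ge1$. Then the following hold for every $t\ge1$ and every integer $k\ge1$.
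\begin{enumerate}
\item For all reals $z_u\ge1$,
\begin{equation}\label{eq:poisson}
\E\prod_{u\in\sS}z_u^{X_u(t)}\le\exp\Big(\sigma\sum_{u\in\sS}(z_u-1)\Big).
\end{equation}
\item Every client $v$ satisfies $\E\,Q_v(t)\le\lambda/(1-\sigma)$ and $\Pp(Q_v(t)\ge k)\le2\sigma^k$.
\item Given that a request arrives at a client $v$ in round $t$, it is rejected at least $k$ times with probability at most $\sigma^k+e^{-\gamma\Delta}$.
\end{enumerate}
From any initial state with $b$ requests, held or pending, \eqref{eq:poisson} holds with its right-hand side doubled for all $t\ge C(b+1)/\lambda$.
\end{theorem}

Let $T\subseteq\sS$ and $\sigma\le x\le1$. Taking $z_u=x/\sigma$ on $T$ and $z_u=1$ elsewhere in \eqref{eq:poisson} gives
\begin{equation}\label{eq:tail}
\Pp\Big(\sum_{u\in T}X_u(t)\ge x|T|\Big)\le e^{-(x\ln(x/\sigma)-x+\sigma)|T|}.
\end{equation}

A request is sent once in every round in which it is pending. So, when all arrival probabilities equal $\lambda$, Claim 2 bounds the amortized number of both rounds and transmissions per request by $1/(1-\sigma)$. If there are $n$ clients and $\Delta$ is also at least a large multiple of $\log n$, Claim 3 gives a worst-case bound. With high probability, every request arriving in a given window of polynomial length is accepted within $O(\log n)$ rounds.

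On regular graphs no protocol is stable when the arrival probability exceeds $\mu$. The degree condition cannot be improved either, as we show in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
Let every $G_t$ be the same disjoint union of copies of $K_{\Delta,\Delta}$. Let $\lambda_{v,t}=\lambda=\rho\mu$, with $\rho<1$ and $\mu\le1/2$. Then $\E\,Q_v(t)\ge e^{-(1+2(c+2)/\rho)\Delta}$ for all $v$ and all $t>\lceil(c+1)/\lambda\rceil$. Hence, for fixed $c$ and $\rho$, the bound $\E\,Q_v(t)=O(\lambda)$ requires $\Delta=\Omega(\log(1/\lambda))$.
\end{prop}

Our second theorem concerns the \emph{sequential model} on a fixed graph. Client $v$ has degree $\Delta_v$ and receives requests as a Poisson process of rate $\lambda_v$. Each server has an unbounded queue and exponential service times of mean one. A new request joins a uniformly random idle neighbor, if there is one. Otherwise it \emph{waits} at a neighbor chosen by any fixed, possibly randomized, function of the client and the current loads. Join-the-idle-queue (JIQ) and join-the-shortest-queue (JSQ) with uniform tie-breaking are of this form.

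\begin{theorem}\label{thm:erlang}
For all $0<\rho<\sigma<1$ there is a $\Delta_0$ with the following property. In the sequential model, suppose that $\Delta_v\ge\Delta_0$ for all $v$ and that $\sum_{v\in N(u)}\lambda_v/\Delta_v\le\rho$ for all $u$. Then the indicators of busy servers satisfy \eqref{eq:poisson} at all times from the empty state, and also in stationarity. In particular, a request of $v$ waits with probability at most $e^{-(\sigma-1-\ln\sigma)\Delta_v}$.

For JIQ or JSQ, let $p(\Delta)$ be the supremum of the stationary waiting probability over all clients of all $\Delta$-regular graphs with $\lambda_v\equiv\rho$. Then
\[
\lim_{\Delta\to\infty}-\frac1\Delta\ln p(\Delta)=\rho-1-\ln\rho ,
\]
and $K_{\Delta,\Delta}$ attains this exponent.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}: The Parallel Model}\label{sec:parallel}

Throughout the paper we put
\[
\delta=\frac{\sigma-\rho}6,\qquad s=\rho+3\delta=\sigma-3\delta,\qquad\omega=\frac1\sigma .
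\]
Note that $s\omega<1$. Constants hidden by $O(\cdot)$ depend only on $\rho$ and $\sigma$, and $\avg$ denotes an arithmetic mean.

\begin{definition}
Let $Z=(Z_i)_{i\in I}$ be a finite family of non-negative integer random variables with finite exponential moments of all orders. Give each $Z_i$ a \emph{cost}, that is, a smooth function $\psi_i$ on $[1,\omega]$ with $\psi_i(1)=0$. Writing $\bz^Z=\prod_iz_i^{Z_i}$, the \emph{excess} of the family is
\[
\Phi(\bz)=\ln\E\,\bz^Z-\sum_i\psi_i(z_i),\qquad\bz\in[1,\omega]^I .
\]
\end{definition}

We first choose the costs of pending requests. Let $\eta=\delta/(2+2\omega)$, fix an integer $K\ge2$ with $(s\omega)^K\le(1-\sigma)\eta/2$, and put
\[
\varepsilon=\min\Big\{\frac\delta{4K},\ \frac{(1-\sigma)(1-s\omega)\eta}{10}\Big\}.
\]
Define functions $f_k$ and $\hat f_k$ on $[1,\omega]$ by
\begin{equation}\label{eq:f}
\begin{aligned}
&f_0=(1+\varepsilon)\lambda,\qquad \hat f_k(x)=sxf_k(x)\quad(k<K),\qquad f_{k+1}=\hat f_k+2\varepsilon\lambda\quad(k<K-1),\\
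&f_K=\eta\lambda,\qquad\hat f_K=\sigma\eta\lambda .
\end{aligned}
\end{equation}
Each of them is positive and non-decreasing, and equals $\lambda$ times a polynomial that depends only on $\rho$ and $\sigma$. By induction, $\lambda s^k\le f_k(x)\le\lambda\big((sx)^k+2\varepsilon/(1-sx)\big)$ for $k<K$. The choices of $K$ and $\varepsilon$ then give
\begin{equation}\label{eq:fprops}
\sum_{k<K}(1-sx)f_k(x)\le\Big(1+\frac\delta2\Big)\lambda,\qquad\quad
\hat f_{K-1}+\hat f_K+3\varepsilon\lambda\le f_K .
\end{equation}

\begin{definition}
In round $t$, a pending request has \emph{class} $k<K$ if it arrived in round $t-k\ge1$. All other pending requests, including those of the initial state, have class $K$. Let $\Phi_t$ be the excess of the following variables, observed just before Phase 2 of round $t$:
\begin{itemize}
\item for each server, the indicator that it is full, with cost $s(z-1)$;
\item for each client $v$ and each $0\le k\le K$, the number of pending requests of $v$ of class $k$, with cost $\int_1^xf_k$.
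\end{itemize}
Put $M_t=\max\Phi_t$.
\end{definition}

The theorem follows from the next lemma.

\begin{lemma}\label{lem:key}
For suitable $\mu_0$ and $C$, under the hypotheses of Theorem~\ref{thm:main}, the following hold from any initial state, for all $t\ge1$ and all arguments in $[1,\omega]$:
\begin{align}
\ln\E\prod_uz_u^{X_u(t)}&\le M_t+(s+\delta)\sum_u(z_u-1),\label{eq:key1}\\
\Phi_{t+1}(\bz)&\le M_t-\varepsilon\lambda\sum_i(z_i-1).\label{eq:key2}
\end{align}
\end{lemma}

From the empty state we have $M_1=0$, because $f_0\ge\lambda$. So $M_t=0$ for all $t$ by \eqref{eq:key2}, and \eqref{eq:key1} gives \eqref{eq:poisson} when all $z_u\le\omega$. If $z>\omega$ and $X\in\{0,1\}$, then
\begin{equation}\label{eq:extend}
z^X\le\omega^X\cdot\frac z\omega\le\omega^Xe^{\sigma(z-\omega)} .
\end{equation}
This extends \eqref{eq:poisson} to all $z_u\ge1$ and proves Claim 1. The other claims are derived in Subsection~\ref{ssec:work}.

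\subsection{Proof of Lemma \ref{lem:key}}

\noindent\textbf{The Tilted Measure.}
The following lemma, proved in Appendix~\ref{app:tilt}, collects the consequences of maximality. It assumes no independence among the variables.

\begin{lemma}[Concentration at a maximizer]\label{lem:tilt}
Put $m_i(x)=x\psi_i'(x)$. Suppose that $0\le m_i(x)\le a_i$ and $|xm_i'(x)|\le a_i$ on $[1,\omega]$, where $0<a_i\le1$. Let $\bz$ maximize the excess and write $m_i=m_i(z_i)$. Let $\Pp^*$ be the measure with density $\bz^Z/\E\,\bz^Z$, and let $\E^*$ be its expectation.
\begin{enumerate}
\item[(a)] If $z_i<\omega$ then $\E^*Z_i\le m_i$. If $z_i>1$ then $\E^*Z_i\ge m_i$.
\item[(b)] Let $\emptyset\ne N\subseteq I$, $y\in[1,\omega]$ and $0<\zeta\le1$. Except with $\Pp^*$-probability $e^{-\zeta^2|N|/(2\omega^2)}$,
\[
\avg_{i\in N}\,(y-z_i)(Z_i-m_i)<\zeta .
\]
\item[(c)] Suppose also that $Z_i\in\{0,1\}$ and $m_i=s'z_i$ for all $i\in N$, and put $w=\avg_{i\in N}(z_i-1)$. Except with the same probability, $\avg_{i\in N}Z_i\le s'+(\zeta+\omega w)/(\omega-1)$.
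\item[(d)] Let $h,q,\beta\ge0$ be numbers, and let $U$ be any random variable with $0\le U\le h\le\omega-1$ and $\Pp^*(U>q)\le\beta$. Then, for a constant $C_\omega$ depending only on $\omega$,
\[
\E^*[Z_i(1+U-z_i)]\le m_i(1+q-z_i)+C_\omega h\sqrt{a_i\beta}.
\]
\end{enumerate}
\end{lemma}

Let $\xi\in(0,\delta)$ be a sufficiently small constant. The hidden constants below do not depend on $\xi$. Take $\mu_0\le\min\{\xi^2/\omega^2,\ \xi/(e^2K)\}$ and $C\ge8\omega^2/\xi^4$, and put $\beta=e^{-\xi^4\Delta/(2\omega^2)}$. Then
\begin{equation}\label{eq:beta}
\sqrt\beta\le\lambda^2\le\xi^2\lambda .
\end{equation}

\smallskip
\noindent\textbf{Phase 2 in Continuous Time.}
We build the process from independent random variables: the arrival indicators, the service coins, and, for each potential request and each round, a destination and an exponential \emph{delay} of mean one. Within Phase 2 we run a clock $\tau\in[0,\infty)$ and answer each request when the clock reaches its delay. Each server then sees its requests in uniformly random order, as required.

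Fix a round $t$. At clock time $\tau$, let $X_u$ indicate that $u$ is full. Among the class-$k$ requests of $v$, let $B_{v,k}$ count those not yet answered, and let $A_{v,k}$ count those already rejected in this round. We give these variables the following costs:
\begin{align*}
X_u:&\quad s_\tau(z-1),\qquad\text{where } s_\tau=s+\mu(\rho+\delta)(1-e^{-\tau})+\mu\delta(1-e^{-\tau/2}),\\
B_{v,k}:&\quad e^{-\tau}\int_1^xf_k,\\
A_{v,k}:&\quad(1-e^{-\tau})\int_1^y\hat f_k+\varepsilon\lambda(1-e^{-\tau/2})(y-1).
\end{align*}
Let $\Psi_\tau$ be their excess, so that $\max\Psi_0=M_t$. We have $s\le s_\tau\le s+\mu\le s+\delta$. Since $\lambda$ is small, Lemma~\ref{lem:tilt} applies with $a_i=e^{-\tau}$ for the variables $B_{v,k}$ and $a_i=1$ for the others.

We will show that $\partial_\tau\Psi_\tau\le0$ at every maximizer of $\Psi_\tau$. Fix $\tau$ and a maximizer $\bz$. Denote by $z_u$, $x_{v,k}$ and $y_{v,k}$ its coordinates for $X_u$, $B_{v,k}$ and $A_{v,k}$.

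Each unanswered request of $v$ is answered at rate one, by a uniformly random $u\in N_t(v)$. If $u$ is full, this multiplies $\bz^Z$ by $y_{v,k}/x_{v,k}$. Otherwise it multiplies $\bz^Z$ by at most $z_u/x_{v,k}$. Therefore
\begin{equation}\label{eq:drift}
\partial_\tau\ln\E\,\bz^Z\le\sum_{v,k}d_{v,k},\qquad
d_{v,k}=\frac1{x_{v,k}}\,\E^*\big[B_{v,k}(1+U_{v,k}-x_{v,k})\big],
\end{equation}
where
\[
U_{v,k}=\avg_{u\in N_t(v)}\big[(1-X_u)(z_u-1)+X_u(y_{v,k}-1)\big]\in[0,\omega-1].
\]

\smallskip
\noindent\textbf{Client-by-Client Analysis.}
Fix a client $v$. We drop $v$ from the notation, and also $k$ when it is clear. For $\max(1,t-K)\le j\le t$ put
\[
w_j=\avg_{u\in N_j(v)}(z_u-1),\qquad\bar X_j=\avg_{u\in N_j(v)}X_u,\qquad w=w_t,\qquad W=\sum_jw_j .
\]
Thus $\bar X_j$ describes the \emph{current} state of the neighborhood that $v$ had in round $j$. We always have $U\le w+y-1$. Lemma~\ref{lem:tilt}(c) with $\zeta=\xi^2$ shows, for small $\xi$, that
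\begin{equation}\label{eq:full}
\Pp^*\Big(\bar X_j>s+\xi+\frac{\omega w_j}{\omega-1}\Big)\le\beta .
\end{equation}

Let $R_j$ be the fraction of $N_j(v)$ that is full at the end of Phase 2 of round $j$. The next lemma lets us look back over the lifetime of a recent request.

\begin{lemma}[Recent requests]\label{lem:ghost}
Let $k<K$ and $t-k\ge1$. Then
\begin{equation}\label{eq:ghost}
\frac1x\,\E^*[BU]\le\frac{\lambda e^{-\tau}}{1-\lambda}\,\E^*\Big[U\prod_{j=t-k}^{t-1}R_j\Big].
\end{equation}
Moreover, $\Pp^*(R_j>\bar X_j+\xi)\le\beta$ for $t-k\le j<t$.
\end{lemma}

\begin{proof}
The class contains at most one request, namely the request $J$ that may arrive at $v$ in round $t-k$. Mark with $\circ$ the process built from the same random variables, but with $J$ deleted. This process is independent of the arrival indicator, destinations and delays of $J$.

A rejected request changes nothing for the others. So on $\{B=1\}$ the two processes have agreed so far, apart from $J$. In particular $\bz^Z=x\,\bz^{Z^\circ}$ and $U=U^\circ$ there. The event $\{B=1\}$ requires that $J$ arrived and that its current delay exceeds $\tau$. It also requires, for $t-k\le j<t$, that the destination of $J$ in round $j$ be full at the end of Phase 2 of that round in the process $\circ$. Hence
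\[
\E[\bz^ZBU]\le x\lambda e^{-\tau}\,\E\Big[\bz^{Z^\circ}U^\circ\prod_jR^\circ_j\Big].
\]
With probability at least $1-\lambda$, independently of the process $\circ$, the request $J$ does not arrive and the two processes coincide. So the last expectation is at most $\E[\bz^ZU\prod_jR_j]/(1-\lambda)$. This proves \eqref{eq:ghost}.

For the second statement, we claim that $\bz^Z$ is a non-increasing function of the service coins. Compare a run with a second run in which some successes are turned into failures. At all times, the second run has loads at least as large and a superset of the pending requests. Arrivals and Phase 3 clearly preserve this relation. So does the answer to a request that is pending only in the second run. Consider a request that is pending in both. If the second run accepts it, so does the first. If the second run rejects it, then it stays pending there and its destination has the maximum load $c$. The claim follows.

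If $R_j>\bar X_j+\xi$, then the servers of $N_j(v)$ had at least $\xi|N_j(v)|$ successful coins in rounds $j,\dots,t-1$. This event is increasing in the coins and depends on nothing else. By Harris's inequality, applied conditionally on all other variables, its $\Pp^*$-probability is at most its $\Pp$-probability. By the Chernoff bound, the latter is at most $(eK\mu/\xi)^{\xi|N_j(v)|}\le e^{-\xi\Delta}\le\beta$.
\end{proof}

\begin{lemma}[Drift of one client]\label{lem:client}
There are numbers $T_0,\dots,T_K$ with $\sum_kT_k\le(1+\delta)\lambda w$ such that, for every $k$,
\begin{equation}\label{eq:client}
d_k\le e^{-\tau}\Big(-\int_1^xf_k+\int_1^y\hat f_k+T_k\Big)+O(\xi)\,\lambda e^{-\tau/2}(W+y-1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The class $K$.} We have $U\le w+\bar X_t(y-1)$. By \eqref{eq:full}, except with $\Pp^*$-probability $\beta$,
\[
U\le q:=(1+\omega)w+\sigma(y-1).
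\]
Apply Lemma~\ref{lem:tilt}(d) to $B$, with $h=\min\{\omega-1,\,w+y-1\}$. By \eqref{eq:beta},
\[
d_K\le e^{-\tau}\eta\lambda(1+q-x)+O(\xi^2)\lambda e^{-\tau/2}(w+y-1).
\]
This is \eqref{eq:client} with $T_K=(1+\omega)\eta\lambda w=\delta\lambda w/2$. It remains to treat the classes $k<K$ with $\sum_{k<K}T_k\le(1+\delta/2)\lambda w$.

\smallskip
\emph{The classes $k<K$ when $W>\xi$.} All averages here are over $u\in N_t(v)$. We can write
\[
1+U=y+\avg(1-s_\tau z_u)(z_u-y)+\avg(y-z_u)(X_u-s_\tau z_u).
\]
Replacing $s_\tau$ by $s$ changes the first average by at most $\mu\omega^2\le\xi^2$. By Lemma~\ref{lem:tilt}(b), the second average is less than $\xi^2$, except with $\Pp^*$-probability $\beta$. So we may apply Lemma~\ref{lem:tilt}(d) with $h=\omega-1$ and
\[
1+q=y+\avg(1-sz_u)(z_u-y)+2\xi^2 .
\]
Here $q\ge0$, because $y+(1-sz_u)(z_u-y)$ lies between $y$ and $z_u$. We obtain
\begin{equation}\label{eq:caseI}
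d_k\le e^{-\tau}f_k(x)\avg\big[y-x+(1-sz_u)(z_u-y)\big]+O(\xi^2)\lambda e^{-\tau/2}.
\end{equation}

For all $x,y,z\in[1,\omega]$,
\[
y-x+(1-sz)(z-y)\le\int_x^ysr\,dr+\int_x^z(1-sr)\,dr,
\]
since the difference of the two sides is $s(z-y)^2/2$. Both integrands are non-negative and $f_k$ is non-decreasing. So, whatever the order of $x$, $y$ and $z$,
\begin{align*}
f_k(x)\big[y-x+(1-sz)(z-y)\big]&\le\int_x^ysrf_k(r)\,dr+\int_x^z(1-sr)f_k(r)\,dr\\
&=-\int_1^xf_k+\int_1^y\hat f_k+\int_1^z(1-sr)f_k(r)\,dr .
\end{align*}
Insert this in \eqref{eq:caseI} and use $\xi^2<\xi W$. This gives \eqref{eq:client} with $T_k=\avg\int_1^{z_u}(1-sr)f_k(r)\,dr$. By \eqref{eq:fprops}, these numbers sum to at most $(1+\delta/2)\lambda w$.

\smallskip
\emph{The classes $k<K$ when $W\le\xi$.} The additive error in \eqref{eq:caseI} is now too large, so we use Lemma~\ref{lem:ghost} instead. By Lemma~\ref{lem:tilt}(a) and the monotonicity of $f_k$,
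\begin{equation}\label{eq:caseII}
d_k\le-e^{-\tau}\int_1^xf_k+\frac1x\,\E^*[BU].
\end{equation}
Put $T_k=\lambda s^k(1-s)w$, so that $\sum_{k<K}T_k\le\lambda w$. If $t-k<1$, then $B=0$ and \eqref{eq:client} follows at once.

Otherwise we combine \eqref{eq:full} with Lemma~\ref{lem:ghost}. Except with $\Pp^*$-probability $(2K+1)\beta$, the fraction $\bar X_t$ and all the fractions $R_{t-k},\dots,R_{t-1}$ are at most $s+O(\xi)$. Lemma~\ref{lem:tilt}(a) gives $\E^*X_u\ge s$ whenever $z_u>1$, and so $\E^*\avg(1-X_u)(z_u-1)\le(1-s)w$. On the exceptional event we use $U\le w+y-1$. It follows that
\[
\E^*\Big[U\prod_{j=t-k}^{t-1}R_j\Big]\le s^k(1-s)w+s^{k+1}(y-1)+O(\xi)(w+y-1).
\]
Finally, $\lambda s^{k+1}(y-1)\le\int_1^y\hat f_k$ and $1/(1-\lambda)=1+O(\xi)$. Hence \eqref{eq:ghost} and \eqref{eq:caseII} give \eqref{eq:client}.
\end{proof}

\smallskip
\noindent\textbf{Wrapping Up: From One Round to the Next.}
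Put $\Lambda=\sum_u(z_u-1)$. By \eqref{eq:load}, we have $\lambda\sum_vw_j(v)\le\rho\mu\Lambda$ for every $j$. The $\tau$-derivative of the total cost is
\[
\mu\Lambda\Big((\rho+\delta)e^{-\tau}+\frac\delta2e^{-\tau/2}\Big)
+\sum_{v,k}\Big[e^{-\tau}\Big(-\int_1^{x_{v,k}}f_k+\int_1^{y_{v,k}}\hat f_k\Big)+\frac{\varepsilon\lambda}2e^{-\tau/2}(y_{v,k}-1)\Big].
\]
Subtract this from \eqref{eq:drift}, and use Lemma~\ref{lem:client} together with $(1+\delta)\rho\le\rho+\delta$. We get
\[
\partial_\tau\Psi_\tau(\bz)\le e^{-\tau/2}\Big[\Big(O(\xi)-\frac\delta2\Big)\mu\Lambda+\Big(O(\xi)-\frac\varepsilon2\Big)\lambda\sum_{v,k}(y_{v,k}-1)\Big].
\]
We fix $\xi$ so small that both coefficients are negative. By the maximum principle (Lemma~\ref{lem:max}), $\Psi_\tau\le M_t$ for all $\tau$.

Let $\tau\to\infty$. The number of requests in round $t$ is bounded, so we may pass to the limit. At the end of Phase 2, for all $z_u,y_{v,k}\in[1,\omega]$,
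\begin{equation}\label{eq:end}
\ln\E\Big[\prod_uz_u^{X_u(t)}\prod_{v,k}y_{v,k}^{A_{v,k}}\Big]\le M_t+s_\infty\sum_u(z_u-1)+\sum_{v,k}\int_1^{y_{v,k}}(\hat f_k+\varepsilon\lambda),
\end{equation}
where $s_\infty=s+\mu(s-\delta)\le s+\delta$. Taking all $y_{v,k}=1$ proves \eqref{eq:key1}.

Three things happen before the next Phase 2.
\begin{itemize}
\item Each full server independently stays full with probability $1-\mu$. This amounts to replacing $z_u$ by $1+(1-\mu)(z_u-1)$ in \eqref{eq:end}. The coefficient of $z_u-1$ becomes $(1-\mu)s_\infty\le s-\delta\mu\le s-\varepsilon\lambda$.
\item The rejected requests of class $k<K-1$ move to class $k+1$, and $\hat f_k+\varepsilon\lambda=f_{k+1}-\varepsilon\lambda$. Those of classes $K-1$ and $K$ merge, which amounts to taking $y_{v,K-1}=y_{v,K}$. By \eqref{eq:fprops}, their integrands sum to at most $f_K-\varepsilon\lambda$.
\item The independent new arrivals form class $0$. Each client contributes at most $\lambda(x-1)=\int_1^x(f_0-\varepsilon\lambda)$ to the logarithm of the generating function.
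\end{itemize}
In each case the resulting term is at most the cost used in $\Phi_{t+1}$ minus $\varepsilon\lambda(z_i-1)$. This proves \eqref{eq:key2}, and with it Lemma~\ref{lem:key}. \qed

\subsection{Work, Delay and Recovery of \rare}\label{ssec:work}

\noindent\textbf{Work.}
From the empty state, $\Phi_t\le0$ gives $\ln\E\,x^{Q_v(t)}\le\sum_k\int_1^xf_k$ for $x\in[1,\omega]$. Both sides vanish at $x=1$. Comparing their derivatives there and using \eqref{eq:fprops},
\[
\E\,Q_v(t)\le\sum_{k=0}^Kf_k(1)\le\frac{(1+\delta/2)\lambda}{1-s}+\eta\lambda\le\frac{(1+\delta)\lambda}{1-s}\le\frac\lambda{1-\sigma}.
\]
At $x=\omega$ we get $\E\,\omega^{Q_v(t)}\le e^{O(\lambda)}\le2$. Markov's inequality completes Claim 2.

\smallskip
\noindent\textbf{Delay.}
Delete the request, as in Lemma~\ref{lem:ghost}. The probability that it is rejected in its first $k$ rounds is at most $\E\prod_{j=t}^{t+k-1}R_j^\circ$. By H\"older's inequality this is at most $\max_j\E(R_j^\circ)^k$.

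The process $\circ$ is the one with $\lambda_{v,t}=0$, so it satisfies \eqref{eq:key1} with $M_j=0$. Fix $z\in(1,\omega]$ close enough to $1$ that $\gamma:=\sigma\ln z-(s+\delta)(z-1)$ is positive. Markov's inequality gives $\Pp(R_j^\circ>\sigma)\le e^{-\gamma\Delta}$. Hence $\E(R_j^\circ)^k\le\sigma^k+e^{-\gamma\Delta}$, which is Claim 3.

\smallskip
\noindent\textbf{Recovery.}
From a state with $b$ requests we have $M_1\le b\ln\omega$. Let $\bz$ maximize $\Phi_{t+1}$. If some $z_i$ equals $\omega$, then $\sum_i(z_i-1)\ge\omega-1$. Otherwise Lemma~\ref{lem:tilt}(a) gives $\E^*Z_i\le1$ for all $i$, and Jensen's inequality gives
\[
M_{t+1}\le\ln\E\,\bz^Z=-\ln\E^*\bz^{-Z}\le\sum_i\E^*Z_i\,\ln z_i\le\sum_i(z_i-1).
\]
In both cases \eqref{eq:key2} yields $M_{t+1}\le M_t-\varepsilon\lambda\min\{\omega-1,M_{t+1}\}$. After enlarging $C$, we therefore have $M_t\le\ln2$ for all $t\ge C(b+1)/\lambda$. Now \eqref{eq:key1} and \eqref{eq:extend} finish the proof of Theorem~\ref{thm:main}. \qed

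\section{Proof of Theorem \ref{thm:erlang}: The Sequential Model}

Let $L_u$ be the load of $u$. Give $X_u=\min\{L_u,1\}$ the cost $s(z-1)$, and give $Y_u=L_u-X_u$ the cost $\delta\sigma(y-1)$. Let $\Phi_t$ now denote their excess at time $t$, so that $\max\Phi_0=0$. The jump rates are bounded and the total load is dominated by a Poisson variable. Hence $\Phi_t$ is finite and continuously differentiable in $t$.

Fix a maximizer, with coordinates $z_u$ and $y_u$. Lemma~\ref{lem:tilt} applies with all $a_i=1$. We have
\begin{equation}\label{eq:seq}
\partial_t\Phi_t\le\sum_v\lambda_v\E^*\Gamma_v-\sum_uD_u .
\end{equation}
Here $\Gamma_v$ is the mean of $z_u-1$ over the idle neighbors of $v$, or $\max_{u\in N(v)}(y_u-1)$ if there is none. The departure term is
\begin{align*}
D_u&=\Big(1-\frac1{z_u}\Big)\Pp^*(L_u=1)+\Big(1-\frac1{y_u}\Big)\Pp^*(L_u\ge2)\\
&=\Big(1-\frac1{z_u}\Big)\E^*X_u+\Big(\frac1{z_u}-\frac1{y_u}\Big)\Pp^*(Y_u\ge1).
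\end{align*}

\smallskip
\noindent\textbf{Departures.}
By Lemma~\ref{lem:tilt}(a), the first term in the last line is at least $s(z_u-1)$. If $y_u<z_u$, then $\Pp^*(Y_u\ge1)\le\E^*Y_u\le\delta$, so the second term is at least $-\delta(z_u-1)$.

If $y_u>z_u$, apply Lemma~\ref{lem:tilt}(d) to $Y_u$ with $U=(y_u-1)\one_{\{Y_u\ge1\}}$, $h=y_u-1$ and $q=0$. Its left-hand side is zero, and so $\Pp^*(Y_u\ge1)\ge(\delta\sigma/C_\omega)^2$. Put $\kappa=\min\{\delta,(\delta\sigma^2/C_\omega)^2\}$. In all cases,
\begin{equation}\label{eq:dep}
D_u\ge(s-\delta)(z_u-1)+\kappa\max\{y_u-z_u,0\}\ge(\rho+\delta)(z_u-1)+\kappa(y_u-1).
\end{equation}

\smallskip
\noindent\textbf{Arrivals.}
Fix $v$. With averages over $N(v)$, put $w=\avg(z_u-1)$ and $w'=\avg(y_u-1)$. We claim that
\begin{equation}\label{eq:arr}
\E^*\Gamma_v\le(1+\delta)w+\kappa w' .
\end{equation}
Let $\xi$ be a small constant and let $\beta=e^{-\xi^4\Delta_v/(2\omega^2)}$. Choose $\Delta_0$ so that $\Delta_v\beta\le\xi^2$ whenever $\Delta_v\ge\Delta_0$. Since $\Gamma_v\le\omega-1$, we may assume that $(1+\delta)w<\omega-1$.

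Suppose that $w>\xi$, and put $y=1+(1+\delta/2)w\le\omega$. By Lemma~\ref{lem:tilt}(b), except with $\Pp^*$-probability $\beta$,
\begin{align*}
\avg(1-X_u)(z_u-y)&<\avg(1-sz_u)(z_u-y)+\xi^2\\
&\le(1-sy)\avg(z_u-y)+\xi^2\le-(1-s\omega)\frac{\delta\xi}2+\xi^2<0 .
\end{align*}
In that event $v$ has an idle neighbor and $\Gamma_v<y-1$. Thus $\E^*\Gamma_v\le(1+\delta/2)w+\omega\beta\le(1+\delta)w$.

Suppose that $w\le\xi$. By Lemma~\ref{lem:tilt}(c), except with $\Pp^*$-probability $\beta$, a fraction at least $1-s-O(\xi)$ of $N(v)$ is idle. We always have $\Gamma_v\le\Delta_v(w+w')$. By Lemma~\ref{lem:tilt}(a),
\[
\E^*\Gamma_v\le\frac{\E^*\avg(1-X_u)(z_u-1)}{1-s-O(\xi)}+\Delta_v\beta(w+w')\le(1+O(\xi))w+\xi^2w' .
\]
This proves \eqref{eq:arr}.

\smallskip
\noindent\textbf{The Upper Bound.}
By \eqref{eq:arr} and the load condition, the first sum in \eqref{eq:seq} is at most $\rho\sum_u[(1+\delta)(z_u-1)+\kappa(y_u-1)]$. By \eqref{eq:dep}, $\partial_t\Phi_t\le0$ at every maximizer. Lemma~\ref{lem:max} gives $\Phi_t\le0$ for all $t$, and \eqref{eq:extend} gives \eqref{eq:poisson}.

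The bound $\Phi_t\le0$ also shows that the laws of the load vector are tight. The chain is irreducible on the states reachable from the empty one, so it is positive recurrent, and \eqref{eq:poisson} passes to the stationary law. Poisson arrivals see this law. The bound on the waiting probability is \eqref{eq:tail} with $T=N(v)$ and $x=1$. Letting $\sigma\downarrow\rho$ gives $\liminf_\Delta-\Delta^{-1}\ln p(\Delta)\ge\rho-1-\ln\rho$.

\smallskip
\noindent\textbf{The Lower Bound.}
In $K_{\Delta,\Delta}$, let $\pi_k$ be the stationary probability that exactly $k$ servers are busy. This number increases at rate $\rho\Delta$ when $k<\Delta$, and it decreases at rate at most $k$. Hence $\rho\Delta\,\pi_{k-1}\le k\pi_k$ for $1\le k\le\Delta$. It follows that
\[
\pi_\Delta\ge\frac{(\rho\Delta)^\Delta/\Delta!}{\sum_{k\le\Delta}(\rho\Delta)^k/k!}\ge e^{-\rho\Delta}\frac{(\rho\Delta)^\Delta}{\Delta!}=e^{-(\rho-1-\ln\rho+o(1))\Delta}.
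\]
The first fraction is Erlang's loss formula. \qed

\section{Conclusions and Future Work}

A threshold rule with one-bit answers keeps a changing regular client-server system stable at any fixed utilization below one, with constant average delay. It suffices that service times be geometric with a large enough constant mean, and that the degree be logarithmic in that mean. Neither the size nor the expansion of the graphs plays any role.

Several questions remain open. Our proofs use memoryless service, and topologies that do not react to the state of the system. We have not tracked how the constants grow as $\rho\to1$. Our recovery time is linear in the initial number of requests, and it may be only logarithmic when each node starts with $O(1)$ of them. Finally, Theorem~\ref{thm:erlang} identifies a worst regular topology only on the exponential scale. It would be interesting to know whether $K_{\Delta,\Delta}$ maximizes the average waiting probability for every $\Delta$.

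\appendix

\section{Mathematical Tools}

We use three standard facts.
\begin{itemize}
\item \emph{Harris's inequality} \cite{Harris}. If $f$ is a non-increasing and $g$ a non-decreasing function of finitely many independent bits, then $\E[fg]\le\E f\,\E g$.
\item \emph{The Chernoff bound.} A binomial variable with mean at most $m$ reaches $a\ge m$ with probability at most $(em/a)^a$.
\item A binomial variable with mean $m$ is at least $\lfloor m\rfloor$ with probability at least $1/2$.
\end{itemize}
The next lemma is also standard.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $F(\tau,\bz)$ be continuous on $[0,\infty)\times[1,\omega]^I$ and differentiable in $\tau$. Suppose that $\partial_\tau F(\tau,\bz)\le0$ whenever $\bz$ maximizes $F(\tau,\cdot)$. Then $\max F(\tau,\cdot)\le\max F(0,\cdot)$ for all $\tau$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails at $\tau_1$. For small $\theta>0$, the maximum of $F(\tau,\bz)-\theta\tau$ over $\tau\le\tau_1$ and all $\bz$ is then attained at a point with $\tau>0$. At that point $\bz$ maximizes $F(\tau,\cdot)$ and $\partial_\tau F\ge\theta$, a contradiction.
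\end{proof}

\section{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}

Let $(b_i)$ be reals such that $z_ie^{b_i}\in[1,\omega]$ for all $i$. The maximality of $\bz$ and Taylor's formula give
\begin{equation}\label{eq:mgf}
\ln\E^*e^{\sum_ib_iZ_i}\le\sum_i\big(\psi_i(z_ie^{b_i})-\psi_i(z_i)\big)\le\sum_i\Big(m_ib_i+\frac{a_ib_i^2}2\Big).
\end{equation}

\smallskip
\noindent(a) Let a single $b_i$ tend to zero from an admissible side.

\smallskip
\noindent(b) Take $b_i=\theta(y-z_i)$ on $N$ and $b_i=0$ elsewhere, where $\theta=\zeta/\omega^2$. This is admissible: since $|\ln y-\ln z_i|\ge|y-z_i|/\omega$, the point $z_ie^{b_i}$ lies between $z_i$ and $y$. By \eqref{eq:mgf} and Markov's inequality, the exceptional probability is at most
\[
\exp\big(-\theta\zeta|N|+\theta^2\omega^2|N|/2\big)=\exp\big(-\zeta^2|N|/(2\omega^2)\big).
\]

\smallskip
\noindent(c) Apply (b) with $y=\omega$, and note that $s'\le1$. Outside the exceptional event,
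\begin{align*}
(\omega-1)\avg Z_i&=\avg(\omega-z_i)Z_i+\avg(z_i-1)Z_i\\
&\le\zeta+(\omega-1)s'(1+w)+w\le(\omega-1)s'+\zeta+\omega w .
\end{align*}

\smallskip
\noindent(d) We may assume that $q\le h$, and by continuity that $\beta>0$. Let $\mathcal B=\{U>q\}$.

Suppose first that $z_i<\omega$. By (a), we have $(1-z_i)\E^*Z_i=(1-z_i)m_i$ and $q\,\E^*Z_i\le qm_i$. Also $U\le q+h\one_{\mathcal B}$. By the Cauchy--Schwarz inequality, it is enough to show that $\E^*Z_i^2$ is at most $a_i$ times a constant depending on $\omega$.
\begin{itemize}
\item If $z_i>1$, expanding \eqref{eq:mgf} to second order shows that the $\Pp^*$-variance of $Z_i$ is at most $a_i$. Hence $\E^*Z_i^2\le a_i+m_i^2\le2a_i$.
\item If $z_i=1$, the first inequality in \eqref{eq:mgf} gives $\E^*\omega^{Z_i}\le e^{\psi_i(\omega)}\le\omega^{a_i}\le1+a_i(\omega-1)$. We conclude with $Z_i^2\le2(\omega^{Z_i}-1)/\ln^2\omega$.
\end{itemize}

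Suppose now that $z_i=\omega$. Then
\[
1+U-\omega\le-(\omega-1-h)-(h-q)\one_{\mathcal B^c},
\]
and $\E^*Z_i\ge m_i$ by (a). So it is enough to show that
\begin{equation}\label{eq:last}
\E^*[Z_i\one_{\mathcal B^c}]\ge m_i-C_\omega\sqrt{a_i\beta}.
\end{equation}
Put $\theta=\sqrt{\beta/a_i}$, so that $a_i\theta=\beta/\theta=\sqrt{a_i\beta}$. If $\theta>\ln\omega$, then $m_i\le a_i\le\sqrt{a_i\beta}/\ln\omega$ and \eqref{eq:last} is trivial. It is also trivial if $m_i\le a_i\theta/2$. Otherwise we use \eqref{eq:mgf} with $b_i=-\theta$, together with $r\ge1-e^{-r}\ge r-r^2/2$ for $r\ge0$:
\[
\theta\,\E^*[Z_i\one_{\mathcal B^c}]\ge\E^*[1-e^{-\theta Z_i}]-\beta\ge1-e^{-(\theta m_i-a_i\theta^2/2)}-\beta\ge\theta m_i-a_i\theta^2-\beta .
\]
Dividing by $\theta$ proves \eqref{eq:last}. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Consider one copy of $K_{\Delta,\Delta}$ during the $T=\lceil(c+1)/\lambda\rceil$ rounds before round $t$. Each of its clients independently gets at least $c+1$ requests with probability at least $1/2$. Independently of the arrivals, all $\Delta T$ service coins fail with probability
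\[
(1-\mu)^{\Delta T}\ge e^{-2\mu\Delta T}\ge e^{-2(c+2)\Delta/\rho}.
\]
If all these events occur, at least $(c+1)\Delta$ requests arrive and at most $c\Delta$ are accepted. So at least $\Delta$ requests are sent in round $t$. The process starts empty, so the $\Delta$ clients are symmetric, and
\[
\E\,Q_v(t)\ge2^{-\Delta}e^{-2(c+2)\Delta/\rho}\ge e^{-(1+2(c+2)/\rho)\Delta}.
\]
\qed

\end{document}
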